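# Exact Recovery Of Block Structure In Spatial Weight Matrix When No Single Link Is Detectable

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how many periods are needed to recover exactly the blocks of an unknown non-negative spatial weight matrix from outcomes alone. Suppose that $N$ units form a fixed number of well-connected blocks of size $n$, that the errors are normal, and that the weights are row-normalized and individually small. The minimax threshold is then $4n\log N/(M-1)^2$, constant included, where $M$ is the social multiplier. A semidefinite program with no tuning parameter attains it, even with unit effects, time effects and slightly overlapping blocks. By comparison, a link of size $1/n$ takes of order $n^2$ periods to detect. For arbitrary non-negative weights, with blocks of unknown number and sizes, we show that of order $\delta^{-2}\log^5N$ periods suffice if the total outcomes of any two complementary parts of a block have correlation at least $\delta$. This bound involves neither the block sizes nor any eigenvalue, and is optimal up to the logarithms.

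*Key words and phrases.* Spatial weight matrix; reference groups; exact recovery; sharp threshold; social multiplier; semidefinite programming; expander decomposition.

## 1 Introduction

Studies of social interaction usually take the groups within which units interact as given. Manski (1993) regarded this knowledge as a prerequisite for the analysis. De Paula et al. (2025) identify an unknown network from panel data, but they use exogenous covariates. Without covariates, the second moments of the outcomes do not identify the spatial weight matrix.

Lam and Souza (2016) observed that its blocks may nevertheless be learned. They proved that a LASSO estimator is zero-block consistent, meaning that it places no link between different blocks, and that it is not identically zero. This does not show that the estimated links connect each block, so recovery of the blocks is left open. Their result also needs more periods $T$ than units $N$, and $T$ of larger order than $n^3\log N$ for blocks of size $n$. (We refer throughout to the working paper version.)

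Existing guarantees of recovery are mainly of two kinds. The first kind detects individual links and takes connected components; see Mazumder and Hastie (2012) and Neykov et al. (2019). When units respond to group averages, as in Case (1991), each link has size about $1/n$, and this takes of order $n^2$ periods. The second kind pools weak links, but prescribes their pattern. Berthet et al. (2019) and Bunea et al. (2020) obtain optimal orders when the dependence inside a block is homogeneous, or nearly so. Schaub et al. (2020), Brownlees et al. (2022) and Martin et al. (2026) draw the network from a stochastic block model. One can avoid both restrictions by testing every bipartition, as Marrelec and Giron (2023) do, at the cost of exponentially many tests.

We treat the weights as fixed, directed and unknown, and recover the blocks without estimating them. Our first result is a sharp threshold for row-normalized weights. It rests on an identity showing that the inverse covariance matrix determines the graph Laplacian of the weight matrix up to the social multiplier. Our second result covers every stable non-negative weight matrix, and depends on the dimension only through logarithms. We know of no earlier result of either type for such weights.

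Several tools are borrowed. The semidefinite program has the constraints of Amini and Levina (2018). Its analysis follows the principle, developed for observed random graphs by Abbe et al. (2016), Hajek et al. (2016) and Bandeira (2018), that the hardest single unit decides exact recovery. Our second estimator uses recursive sparse cuts (Kannan et al., 2004) and their repeated contraction (Goranci et al., 2021), here for a graph whose edges are smaller than their estimation errors.

Section 2 sets out the model and the first estimator, and section 3 gives the sharp threshold. Section 4 treats general non-negative weights. Computation is discussed in section 5, section 6 concludes, and section 7 contains the proofs.

## 2 The Model and the Semidefinite Estimator

We observe $N\times1$ vectors satisfying

$$y_t=\beta+f_t\mathbf 1+W^*y_t+\epsilon_t,\qquad t=1,\dots,T,\tag{2.1}$$

where $W^*$ is the spatial weight matrix, with zero diagonal. The unit effects $\beta$ and the time effects $f_t$ are unrestricted. The units form unknown blocks $B_1,\dots,B_G$. Until section 4, $G\ge2$ is known and each block has size $n=N/G$.

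Subtract the unit means and the period means from the data. Let $\widehat\Sigma$ be the sample covariance matrix of the result, with divisor $T-1$, and let $\widehat\Theta$ be its Moore–Penrose inverse. The estimator is

$$\widetilde X=\arg\min_X\ \langle\widehat\Theta,X\rangle,\quad\text{subj. to }X\succeq0,\ \ X_{ij}\ge0,\ \ X_{ii}=1,\ \ X\mathbf 1=n\mathbf 1,\tag{2.2}$$

where $\langle\cdot,\cdot\rangle$ is the trace inner product. Its target is the matrix $X^*$ with $X^*_{ij}=1$ if $i$ and $j$ share a block, and $X^*_{ij}=0$ otherwise.

## 3 Sharp Threshold for Exact Block Recovery

### 3.1 Main assumptions and notations

For a matrix, $\|\cdot\|$ is the spectral norm, and $\|\cdot\|_\infty$ and $\|\cdot\|_1$ are the largest absolute row and column sums. We write $\mathbf 1_S$ for the indicator vector of a set $S$. For a non-negative matrix $W=(w_{ij})$, define the cut weight and the symmetric Laplacian matrix $\mathcal L_W$ by

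$$w(S)=\sum_{i\in S,\,j\notin S}(w_{ij}+w_{ji}),\qquad x^{\mathrm T}\mathcal L_Wx=\sum_{i,j}w_{ij}(x_i-x_j)^2.$$

Fix $G$ and constants $0<\rho<1$, $0\le c\le\rho$, $K\ge1$ and $0<\phi<\rho/2$. Fix also a sequence $\varepsilon_N\to0$ with $\varepsilon_N\ge2/n$. Limits are taken as $N\to\infty$. We assume that there is a matrix $W$ for which the following hold.

(i) $W$ is block diagonal with respect to $B_1,\dots,B_G$, and has zero diagonal. Its entries lie in $[0,\varepsilon_N]$, its row sums equal $\rho$, and its column sums lie in $[c,K]$.

(ii) $w(S)\ge\phi|S|$ for every subset $S$ of a block with $|S|\le n/2$.

(iii) $W^*$ is non-negative with row sums $\rho$, and $\|W^*-W\|_1$ and $\|W^*-W\|_\infty$ are at most $\varepsilon_N$.

(iv) The $\epsilon_t$ are independent $N(0,\sigma^2I)$ vectors, with $\sigma>0$ unknown.

Assumption (i) is the usual row normalization, with many small weights as in Lee (2002). They may tend to zero arbitrarily slowly. The choice $c=0$ allows units that influence nobody. Assumption (ii) prevents a block from nearly falling apart. Assumption (iii) lets the blocks overlap, in the sense that every unit may put a vanishing share of its weight outside its block.

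Let $\mathcal M_N$ be the class of models satisfying (i) to (iv). The social multiplier is $M=1/(1-\rho)$, and we put

$$T^*=\frac{4n\log N}{(M-1+c)^2}.\tag{3.1}$$

### 3.2 Main results

We start with the identity that motivates (2.2). When there are no time effects and $\sigma=1$, the inverse covariance matrix of the outcomes under weights $W$ is $\Theta=(I-W)^{\mathrm T}(I-W)$.

**Theorem 1.** *Let $W$ be any non-negative matrix with row sums $\rho<1$, and let $D=\rho I-W$. Then*

$$\Theta-\operatorname{diag}(\Theta\mathbf 1)=(1-\rho)\mathcal L_W+D^{\mathrm T}D,$$

*and this matrix lies between $(1-\rho)\mathcal L_W$ and $\mathcal L_W$ in the positive semidefinite order. In particular, for every set $S$ of units,*

$$w(S)/M\le-\mathbf 1_S^{\mathrm T}\Theta\mathbf 1_{S^c}\le w(S).$$

Thus $\Theta$ determines every cut weight up to the factor $M$, although it does not determine $W$. The next two theorems show that $T^*$ is a sharp threshold.

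**Theorem 2.** *Fix $\zeta>0$. If $T\ge(1+\zeta)T^*$, then $X^*$ is the unique solution of (2.2) with probability tending to 1, uniformly over $\mathcal M_N$.*

**Theorem 3.** *Fix $0<\zeta<1$. If $T\le(1-\zeta)T^*$, then every estimator $\widehat X$ satisfies*

$$\inf_{\mathcal M_N}P(\widehat X=X^*)\to0.$$

*This remains true if $\rho$ and $\sigma$ are known, and there are no unit effects, time effects or overlaps.*

**Remark 1.** The threshold does not depend on $\phi$, $K$ or $\varepsilon_N$, and the estimator uses none of $\rho,c,\phi,K,\sigma$. Time effects, such as the overall popularity of a bill in voting data, cost nothing even in the constant. The threshold is a minimax one, so particular weight matrices can be easier. The hardest units are those that have the least influence on others and spread their own weights evenly.

## 4 Relaxation for General Non-negative Weights

We now let the number and the sizes of the blocks be arbitrary and unknown. We write $n$ for the largest size and assume $N\ge3$. The model is (2.1) with $\beta=0$ and $f_t=0$, and assumptions (i) to (iv) are replaced by the following.

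(Ri) $W^*$ is non-negative and block diagonal, with spectral radius less than 1.

(Rii) The $\epsilon_t$ are independent and identically distributed with mean zero. Their covariance matrix has non-negative entries and a positive diagonal, and is zero between blocks. For every vector $u$, the sub-gaussian norm of $u^{\mathrm T}\epsilon_t$ is at most $K$ times its standard deviation.

These conditions permit dominant units, roots arbitrarily close to one, any heteroskedasticity across units, and shocks common to a block. They imply that $\Sigma=\operatorname{var}(y_t)$ is block diagonal with non-negative entries.

Let $Y_S=\sum_{i\in S}y_{ti}$. We measure how firmly the blocks hold together by

$$\delta=\min_{g}\ \min_{\emptyset\ne S\subsetneq B_g}\ \max\Big\{\operatorname{corr}(Y_S,Y_{B_g\setminus S}),\ \max_{i\in S,\,j\in B_g\setminus S}\operatorname{corr}(y_{ti},y_{tj})\Big\},\tag{4.1}$$

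with $\delta=1$ if all blocks are single units. Each split of a block may therefore be bridged either by one strong link or by many weak ones. Testing all splits with a union bound would cost an extra factor of at least $n$ in the sample size. The following estimator avoids this.

Let $\alpha\ge1$ be the approximation factor used in step 4 below, and let $C_0$ be a large constant depending only on $K$. Put

$$L=\lceil5\log_2N\rceil,\quad T_0=\Big\lfloor\frac{T}{3L^2}\Big\rfloor,\quad\lambda=C_0\sqrt{\frac{\log N}{T_0}},\quad\kappa=2500\alpha L,\quad\mu=200\kappa\lambda.$$

Cut the sample into batches of length $T_0$. Start with $N$ clusters of one unit each, and run $2L+1$ rounds of the following steps. This uses $(2L+1)(L+3)\le3L^2$ batches.

1. *Standardize.* On a new batch, compute the root mean square of each cluster's total outcome. Let $X_a$ be the total of cluster $a$ divided by this number. On each later batch of the round, $\widehat V$ denotes the sample second moment matrix of the $X_a$, and $\widehat A$ is $\widehat V$ with its diagonal set to zero.

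2. *Link and select.* On a new batch, link $a$ and $b$ if $\widehat A_{ab}>2\lambda$. For a set $R$ of $r$ clusters, put $\ell=\min(\sqrt r,1/\mu)$. Call $R$ a *candidate* if there are a vector $z$ supported on $R$ and numbers $t_a\in[0,1]$ such that
$$\begin{gathered}\|z\|_1\le\ell,\qquad z^{\mathrm T}\widehat Vz\le1,\qquad\textstyle\sum_{a\in R}t_a\ge r/2,\\ z_a\ge N^{-3}\quad\text{and}\quad z_a\{(\widehat Az)_a+\lambda\}\ge t_a^2\kappa\lambda\ell/r\quad\text{for all }a\in R.\end{gathered}\tag{4.2}$$
The *exhaustive version* selects disjoint candidates of largest total size. The *polynomial version* selects the set of all clusters if it is a candidate, and otherwise selects nothing.

3. *Weigh.* On a new batch, put $\nu_a=z_a\{(\widehat Vz)_a+2/\ell\}$ for each selected $R$ and each $a\in R$. Write $\nu(S)=\sum_{a\in S}\nu_a$.

4. *Split.* Start with each selected $R$ as one piece, and make $L$ passes, each on a new batch. In a pass, find for each piece $P$ symmetric weights $g_{ab}\ge0$ such that, for all $x$,
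$$\Big|\sum_{a<b\text{ in }P}(g_{ab}-z_az_b\widehat A_{ab})(x_a-x_b)^2\Big|\le3\lambda\ell\sum_{a\in P}\nu_ax_a^2.\tag{4.3}$$
If there are none, break $P$ into single clusters. Otherwise let $g(S,S')=\sum_{a\in S,b\in S'}g_{ab}$, and find a split $(S,S')$ of $P$ that minimizes $g(S,S')/\min\{\nu(S),\nu(S')\}$ to within a factor $\alpha$. If this ratio is at most $12\alpha\lambda\ell$, make the split and continue on both parts with the same $g$.

5. *Merge.* Merge clusters that are linked or that end in the same piece, and take the transitive closure.

Condition (4.2) says that many clusters in $R$ are correlated with one non-negative combination of the others. A candidate may mix several blocks, and step 4 separates them. We take $\alpha=1$ in the exhaustive version and $\alpha=O(\log N)$ in the polynomial version.

**Theorem 4.** *Assume (Ri) and (Rii). There is a constant $C$, depending only on $K$, such that each of the following holds with probability at least $1-N^{-5}$.*

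*(a) If $\mu\le1$, the estimator merges no units from different blocks. This holds for either version and for any value of $\delta$.*

*(b) If $T\ge C\delta^{-2}\log^5N$, the exhaustive version returns exactly $B_1,\dots,B_G$.*

*(c) If $T\ge C\delta^{-2}\min(G,n)\log^7N$, the polynomial version returns exactly $B_1,\dots,B_G$.*

Part (a) is zero-block consistency. Part (b) is optimal up to the logarithms, whatever the block sizes.

**Theorem 5.** *Let $0<\delta_0\le1/2$, and take any partition into $G\ge2$ sets $B_g$ of size at least 2. There are two models satisfying (Ri), with standard normal errors and $\delta\ge\delta_0$, such that the first has blocks $B_1,\dots,B_G$ and the second joins $B_1$ and $B_2$, with $\operatorname{corr}(Y_{B_1},Y_{B_2})=\delta_0$. If $T\le3/(4\delta_0^2)$, every estimator of the blocks errs with probability at least $1/4$ in one of them.*

**Remark 2.** Suppose that the errors are uncorrelated with variances at least 1, and that $\|\Sigma\|\le K'$. Then $\Sigma_{ij}\ge w^*_{ij}+w^*_{ji}$. If every set $S$ containing at most half of a block has cut weight at least $\phi\sqrt{|S|}$, it follows that $\delta^{-2}\le K'^2n/\phi^2$. So of order $n\log^5N$ periods suffice under a much weaker condition than (ii). For instance, two well-connected halves of a block may be joined only by weights of order $n^{-3/2}$, each of which takes of order $n^3$ periods to detect.

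**Remark 3.** The blocks can be far larger than $T$. With equal weights, errors as in (iv) and $M\ge2$, the covariance matrix of a block of size $n$ is proportional to $I+\theta\mathbf 1\mathbf 1^{\mathrm T}/n$, where $\theta\ge M^2-1$. The totals of complementary parts of sizes $s$ and $s'$ have squared correlation

$$\frac{s\theta}{n+s\theta}\cdot\frac{s'\theta}{n+s'\theta}\ge\frac35\cdot\frac{\theta}{n+\theta}.$$

Hence $\delta^{-2}=O(1+n/M^2)$.

## 5 Practical Implementation

Problem (2.2) is a standard semidefinite program whose only input besides the data is $G$.

In the polynomial version of section 4, both (4.2) and (4.3) are convex feasibility problems. For (4.2), this is because $\widehat V\succeq0$ and $t_a^2/z_a$ is convex. The solutions constructed in section 7 can be perturbed to satisfy all constraints with a margin polynomial in $1/(NT)$, so the ellipsoid method finds feasible points in polynomial time.

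For the splits we use the product-demand result of Leighton and Rao (1999): the ratio $g(S,S')/\{\nu(S)\nu(S')\}$ can be minimized in polynomial time to within a factor $O(\log N)$. Since $\nu(S)\nu(S')/\nu(S\cup S')$ is within a factor 2 of $\min\{\nu(S),\nu(S')\}$, this gives $\alpha=O(\log N)$.

The factor $\min(G,n)$ in Theorem 4(c) is probably unavoidable in polynomial time. With equal weights and fixed $M$, the problem is essentially that of clustering a Gaussian mixture. For that problem, the low-degree lower bounds of Even et al. (2025) point to $n\min(G,n)$ periods, up to logarithms, which agrees with our bound. This is evidence, and we do not claim a proof of hardness.

The constants in section 4 were chosen to keep the proofs short and are too large for direct use. We report no simulations.

## 6 Conclusion

Groups of interacting units can be recovered from outcomes long before any link inside them can be detected. For row-normalized weights, the required length of the panel is given by (3.1). For general non-negative weights it is $\delta^{-2}$, up to logarithms.

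Both results use non-negative weights and errors that are independent over time, neither of which Lam and Souza (2016) require for zero-block consistency. Errors with a finite range of dependence can be handled by thinning the sample. The sharp constant for unequal or numerous blocks remains open, as does the correct power of the logarithm in Theorem 4.

## 7 Appendix

We use Bernstein's inequality, Gaussian concentration, covering number bounds and the spectral norm bound for Wishart matrices in their standard forms; see Vershynin (2018).

**Proof of Theorem 1.** Since $I-W=(1-\rho)I+D$ and $D\mathbf 1=0$,

$$\Theta=(1-\rho)^2I+(1-\rho)(D+D^{\mathrm T})+D^{\mathrm T}D,\qquad\Theta\mathbf 1=(1-\rho)^2\mathbf 1+(1-\rho)D^{\mathrm T}\mathbf 1.$$

The identity follows because $D+D^{\mathrm T}-\operatorname{diag}(D^{\mathrm T}\mathbf 1)=\mathcal L_W$. By the Cauchy–Schwarz inequality,

$$(Dx)_i^2=\Big\{\sum_jw_{ij}(x_i-x_j)\Big\}^2\le\rho\sum_jw_{ij}(x_i-x_j)^2,$$

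so $0\preceq D^{\mathrm T}D\preceq\rho\mathcal L_W$. For the last claim, evaluate the quadratic forms at $\mathbf 1_S$. □

**Proof of Theorem 2.** Rescaling the data does not change the solutions of (2.2), so let $\sigma=1$. All remainder terms below are uniform over $\mathcal M_N$. Put $H=I-\mathbf 1\mathbf 1^{\mathrm T}/N$. Let $P=X^*/n$ be the projection on vectors that are constant within blocks, and let $Q=I-P$. Write $\mathbf 1_g$ for $\mathbf 1_{B_g}$, and $g(k)$ for the block of unit $k$. With $c_k$ the $k$-th column sum of $W$, define

$$b_k=\rho+(1-\rho)c_k,\qquad b=\rho+(1-\rho)c.$$

Then $b_k\ge b$ and $T^*=4n\log N/(bM)^2$.

*Step 1: the population criterion.* Let $\Gamma=H(I-W)$, $v=D^{\mathrm T}\mathbf 1$ and $\Lambda=(1-\rho)\mathcal L_W+D^{\mathrm T}HD$. Then $\Lambda\succeq0$ and $\Lambda P=0$. Since $(\Theta\mathbf 1)_k=1-b_k$, Theorem 1 gives

$$\Lambda=\Theta-\operatorname{diag}(1-b_k)-vv^{\mathrm T}/N=\operatorname{diag}(b_k)+F,\tag{7.1}$$

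where $F=W^{\mathrm T}W-W-W^{\mathrm T}-vv^{\mathrm T}/N$.

For $x\perp\mathbf 1$ we have $\mathbf 1^{\mathrm T}(I-W)x=v^{\mathrm T}x$. Hence $\Gamma^{\mathrm T}\Gamma$ and $\Lambda+\operatorname{diag}(1-b_k)$ agree as quadratic forms on $\mathbf 1^\perp$. If $X$ is feasible, then $X-X^*$ annihilates $\mathbf 1$ and has zero diagonal. Therefore

$$\langle\Gamma^{\mathrm T}\Gamma,X-X^*\rangle=\langle\Lambda,QXQ\rangle.\tag{7.2}$$

Cheeger's inequality (Sinclair and Jerrum, 1989) states that a weighted graph with degrees at most $d$, in which every set $S$ of at most half the vertices has cut weight at least $\phi|S|$, has second smallest Laplacian eigenvalue at least $\phi^2/(2d)$. Applying it to each block gives

$$\Lambda\succeq\gamma Q,\qquad\gamma=\frac{(1-\rho)\phi^2}{2(1+K)}.\tag{7.3}$$

*Step 2: the noise.* Let $E=\widehat\Theta-\Gamma^{\mathrm T}\Gamma$ and $\xi_k=\max_{g,h}|\{E(\mathbf 1_g-\mathbf 1_h)\}_k|$. Let $\mathcal A$ consist of the rows of $W$, the columns of $W$ and the vectors $\mathbf 1_g/n$. Define $\theta>0$ by $1-2\theta=(1+\zeta)^{-1/2}$. We claim that

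$$\|E\|=o_P(1),\qquad\max_k\xi_k\le(1-2\theta)b+o_P(1),\qquad\max_{a\in\mathcal A}\sum_ka_k\xi_k=o_P(1).\tag{7.4}$$

The matrix $\Gamma_*=H(I-W^*)$ annihilates $\mathbf 1$ and is invertible on $\mathbf 1^\perp$, and $\Gamma_*y_t=H\beta+H\epsilon_t$. Hence $\widehat\Theta=\Gamma_*^{\mathrm T}S^+\Gamma_*$, where $(T-1)S$ is a standard Wishart matrix on $\mathbf 1^\perp$ with $T-1$ degrees of freedom. It follows that

$$E=\Gamma_*^{\mathrm T}(S^+-H)\Gamma_*+(\Gamma_*^{\mathrm T}\Gamma_*-\Gamma^{\mathrm T}\Gamma).$$

In both $\|\cdot\|_1$ and $\|\cdot\|_\infty$, the matrix $\Gamma_*$ is bounded and the last bracket is $O(\varepsilon_N)$. Since $T/N\to\infty$, we have $\|S-H\|=o_P(1)$, and so $\|S^+-H\|=o_P(1)$. This proves the first claim.

Fix $d=\mathbf 1_g-\mathbf 1_h$ with $g\ne h$. Then $\|\Gamma_*d\|=(1-\rho+o(1))\sqrt{2n}$. Put $u=\Gamma_*d/\|\Gamma_*d\|$, and write $(S^+-H)u=s_1u+s_2\omega$, where $s_2\ge0$ and $\omega$ is a unit vector orthogonal to $\mathbf 1$ and $u$. By rotational invariance, $\omega$ is uniformly distributed. So we may write $\omega=\chi/\|\chi\|$, with $\chi$ standard normal on that subspace and $\|\chi\|^2=(1+o_P(1))N$.

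We have $s_1=o_P(1)$. The component of $(S-H)u$ along $u$ is $O_P(T^{-1/2})$. The squared length of its orthogonal component is $(T-1)^{-2}$ times a product of chi-square variables with $T-1$ and $N-2$ degrees of freedom. Since $S^+-H=-S^+(S-H)$, this gives $s_2^2\le(1+o_P(1))N/T$. Consequently, uniformly in $k$,

$$|(Ed)_k|\le(1+o_P(1))\,\tau|Z_k|+o_P(1),\qquad\tau^2=\frac{2n(1-\rho)^2}{T},\quad Z=\Gamma_*^{\mathrm T}\chi.$$

The variance of $Z_k$ is at most the squared length of the $k$-th column of $I-W^*$, which is $1+o(1)$. Thus $\max_k|Z_k|\le(1+o_P(1))\sqrt{2\log N}$. The condition on $T$ says that $\tau\sqrt{2\log N}\le(1-2\theta)b$. As $G$ is fixed, the second claim follows.

For $a\in\mathcal A$, the sum $\sum_ka_k|Z_k|$ has bounded mean. It is a Lipschitz function of $\chi$ with constant $\|a\|\|\Gamma_*\|=O(\sqrt{\varepsilon_N})$. By Gaussian concentration, its maximum over $\mathcal A$ is $O_P(1+\sqrt{\varepsilon_N\log N})$. Multiplying by $\tau=O(\log^{-1/2}N)$ proves the third claim.

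*Step 3: units with large noise do not interact.* Let $U=\{k:\xi_k>\theta\gamma/2\}$, and let $I_U$ be the coordinate projection on $U$. By (7.4), $\max_{a\in\mathcal A}\sum_{k\in U}a_k=o_P(1)$. In particular, $|U|/N=o_P(1)$. The inequality $\|\cdot\|^2\le\|\cdot\|_1\|\cdot\|_\infty$ shows that $\|WI_U\|$ and $\|W^{\mathrm T}I_U\|$ are $o_P(1)$. Since $|v_k|\le K$, we obtain $\|FI_U\|=o_P(1)$.

Let $x$ be a unit vector, and put $x_U=I_Ux$ and $x'=x-x_U$. By (7.1),

$$x^{\mathrm T}\Lambda x=x'^{\mathrm T}\Lambda x'+(2x'+x_U)^{\mathrm T}\Lambda x_U\ge b\|x_U\|^2-2\|FI_U\|.$$

With probability tending to 1, (7.4) also gives $\sum_k\xi_kx_k^2\le\theta\gamma/2+(1-\theta)b\|x_U\|^2$ for all such $x$. Bound $\theta x^{\mathrm T}\Lambda x$ by (7.3), and $(1-\theta)x^{\mathrm T}\Lambda x$ by the last display. This yields

$$Q\{\Lambda-\operatorname{diag}(\xi_k)\}Q\succeq(\theta\gamma/2-o_P(1))\,Q.\tag{7.5}$$

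*Step 4: comparison with a feasible $X$.* Put $\pi_{kg}=(X\mathbf 1_g)_k/n$. For each $k$ these numbers are non-negative and sum to 1. Let $e_k=1-\pi_{k,g(k)}$ and $e=\sum_ke_k$, and let $\bar e_g$ be the average of $e_k$ over $B_g$.

The matrix $Y=QXQ$ is positive semidefinite, with $Y_{kk}=2e_k-\bar e_{g(k)}$ and trace $e$. Since $\|X\|\le\|X\|_\infty=n$, the matrix $X^*-PXP$ is also positive semidefinite, with trace $e$. Moreover,

$$\langle EP,X-X^*\rangle=\sum_k\sum_{g\ne g(k)}\pi_{kg}\{E(\mathbf 1_g-\mathbf 1_{g(k)})\}_k\ge-\sum_k\xi_ke_k.$$

Decomposing $E=QEQ+EP+PE-PEP$, we get

$$\langle E,X-X^*\rangle\ge-2\|E\|e-2\sum_k\xi_ke_k\ge-\sum_k\xi_kY_{kk}-e\Big(2\|E\|+\max_g\frac1n\sum_{k\in B_g}\xi_k\Big).$$

Add (7.2), and apply (7.4) and (7.5). Simultaneously for all feasible $X$,

$$\langle\widehat\Theta,X-X^*\rangle\ge(\theta\gamma/2-o_P(1))\,e.$$

The entries of $X$ lie in $[0,1]$, so $e=0$ forces $X=X^*$. This completes the proof. □

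**Proof of Theorem 3.** We may take $T=\lfloor(1-\zeta)T^*\rfloor$ and $\sigma=1$. Let $m=\lfloor n/\log N\rfloor$, $n_0=n-m$ and $\rho_0=\rho-cm/n_0$.

Blocks 1 and 2 each consist of $n_0$ known *core* units and $m$ *fringe* units. A fringe unit puts weight $\rho/n_0$ on each core unit of its block. A core unit puts weight $c/n_0$ on each fringe unit of its block, and spreads $\rho_0$ evenly over the other core units of its block. Any remaining blocks have equal weights. For large $N$, assumption (i) holds. So does (ii), because each unit in a set $S$ with $|S|\le n/2$ puts weight at least $\rho/2-o(1)$ outside $S$.

Assign the $2m$ fringe units to the two blocks uniformly at random, $m$ to each. Maximum likelihood maximizes the average probability of success. It therefore suffices to show that, with probability tending to 1, exchanging some two fringe units strictly increases the likelihood.

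Regard each unit's outcomes as a vector in $\mathbb R^T$. For $g=1,2$, let $\bar y_g$ be the core average and $S_g$ the fringe total. The determinant of $I-W$ does not depend on the assignment. Expanding the squared residuals shows that, apart from terms free of the assignment, the log-likelihood is

$$\sum_{g=1}^2\Big\{b'\langle\bar y_g,S_g\rangle-\frac{c^2}{2n_0}\|S_g\|^2\Big\},\qquad b'=\rho+c(1-\rho_0)\to b.$$

Exchange fringe units $k\in B_1$ and $l\in B_2$, and put $d=y_l-y_k$. The log-likelihood changes by

$$\Delta_{kl}=\langle\psi,d\rangle-\frac{c^2}{n_0}\|d\|^2,\qquad\psi=b'(\bar y_1-\bar y_2)-\frac{c^2}{n_0}(S_1-S_2).$$

Let $\eta_g$ be the total fringe error and $\bar\epsilon_g$ the average core error. The model gives

$$S_g=m\rho\bar y_g+\eta_g,\qquad\bar y_g=M'(\bar\epsilon_g+c\eta_g/n_0),\qquad M'\to M.$$

In each period, therefore, $\operatorname{var}(\bar y_g)\sim M^2/n$, $\operatorname{cov}(\bar y_g,S_g)\sim mbM^2/n$ and $\operatorname{var}(S_g)\sim m$. Chebyshev's inequality gives

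$$\|\psi\|^2=(b^2M^2+o_P(1))\frac{2T}{n},\qquad\Big\langle\psi,\frac{S_1-S_2}{m}\Big\rangle=(b^2M^2-c^2+o_P(1))\frac{2T}{n}.$$

Chi-square concentration gives $\|d\|^2=(2+o_P(1))T$, uniformly in $k$ and $l$.

Let $\tilde\epsilon_k=\epsilon_k-\eta_{g(k)}/m$, so that $d=\tilde\epsilon_l-\tilde\epsilon_k-(S_1-S_2)/m$. Since $2Tb^2M^2/n\sim8(1-\zeta)\log N$, we have, uniformly in $k$ and $l$,

$$\Delta_{kl}=\langle\psi,\tilde\epsilon_l-\tilde\epsilon_k\rangle-(8(1-\zeta)+o_P(1))\log N.$$

The $\tilde\epsilon_k$ are independent of $\psi$. Given $\psi$, the variables $\langle\psi,\tilde\epsilon_k\rangle/\|\psi\|$ in each block are $m$ independent standard normal variables minus their average. Hence the maximum of the first term over $k$ and $l$ is

$$(2+o_P(1))\|\psi\|\sqrt{2\log m}=(8\sqrt{1-\zeta}+o_P(1))\log N.$$

As $\sqrt{1-\zeta}>1-\zeta$, some $\Delta_{kl}$ is positive with probability tending to 1. □

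We now prepare the proof of Theorem 4, assuming $\mu\le1$. Then $\ell\ge1$ and $\lambda\ell\le1/200$. Within a round, let $V$ be the covariance matrix of the $X_a$, with the scalings of step 1 held fixed, and let $A$ be its off-diagonal part. Both have non-negative entries. Define

$$\|u\|_V^2=\sum_{a,b}|u_a||u_b|V_{ab}.$$

This is a norm, because $V\succeq0$ has non-negative entries and a positive diagonal.

**Lemma 6.** *Condition on the earlier batches. With probability at least $1-N^{-10}$, step 1 gives $1/2\le V_{aa}\le2$ for all $a$. Given this, on any later batch of the round and with probability at least $1-N^{-10}$, both $Z=\widehat V-V$ and $Z=\widehat A-A$ satisfy*

$$\max_a|(Zv)_a|\le\lambda\|v\|_V\quad\text{for each of }2N\text{ vectors }v\text{ fixed before the batch},\tag{7.6}$$

$$|u^{\mathrm T}Zu|\le\lambda\big(\ell\|u\|_V^2+\|u\|_1^2/\ell\big)\quad\text{for all }u\text{ and all }1\le\ell\le1/\lambda.\tag{7.7}$$

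*Proof.* Fix $u$ and $v$. By (Rii), both $\sum_{a,b}u_av_bX_aX_b$ and $\sum_au_av_aX_a^2$ have sub-exponential norm at most $K^2\|u\|_V\|v\|_V$. For large $C_0$ and integers $1\le k\le3/\lambda^2$, Bernstein's inequality gives

$$P\big(|u^{\mathrm T}Zv|>\lambda\sqrt k\,\|u\|_V\|v\|_V/16\big)\le2N^{-20k}.$$

This bound does not use the standardization. Its case $k=1$ gives the first assertion and (7.6).

For each $k$ and each support of size $k$ (or the full support, if there are fewer than $k$ clusters), take a $1/4$-net of the unit ball of $\|\cdot\|_V$ with at most $9^k$ points. Outside an event of probability $4\sum_kN^k81^kN^{-20k}$, all vectors $v$ with at most $k$ non-zero entries satisfy

$$|v^{\mathrm T}Zv|\le\theta_k\|v\|_V^2,\qquad\theta_k=\lambda\sqrt k/8.$$

The failure probabilities add up to less than $N^{-10}$.

We pass to general $u$ by Maurey's sampling argument, as in Oliveira (2016). Let $\|u\|_1=1$ and $k=\lceil\ell^2\rceil+1\le3\ell^2$, so that $\theta_k\le\lambda\ell/4$. Draw $k$ independent indices with probabilities $|u_a|$. Let $v$ be the sum of the corresponding coordinate vectors, each multiplied by the sign of $u_a$. Then

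$$Ev^{\mathrm T}Zv=k(k-1)u^{\mathrm T}Zu+k\sum_a|u_a|Z_{aa},\qquad E\|v\|_V^2\le k(k-1)\|u\|_V^2+2k.$$

Since $|Z_{aa}|\le2\theta_k$, we get $|u^{\mathrm T}Zu|\le\theta_k\{\|u\|_V^2+4/(k-1)\}$. This implies (7.7). □

From now on, assume that the conclusions of Lemma 6 hold for every batch. This event has probability at least $1-3L^2N^{-10}\ge1-N^{-5}$. We use (7.6) only for the following vectors, each of which is determined before the batch concerned:

- in step 2, the coordinate vectors and at most $N$ vectors $z$ constructed by Lemma 8;
- in step 3, the selected vectors $z$;
- in step 4, their restrictions $z_P$ to the current pieces.

**Lemma 7.** *Step 4 divides a selected candidate of size $r$ into at most $7r/8$ pieces. If every cluster lies within a block, then so does every piece.*

*Proof.* By (4.2) and (7.7), $\|z\|_V^2\le1+\lambda\ell(\|z\|_V^2+1)$, so $\|z\|_V^2\le2$. Then (7.6) gives

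$$z_a\{(Vz)_a+1/\ell\}\le\nu_a\le z_a\{(Vz)_a+3/\ell\}.$$

Consequently,

$$\nu(R)\le5,\qquad\nu_a\ge N^{-7/2}>2^{-L}\nu(R).\tag{7.8}$$

Let $g^*_{ab}=z_az_bA_{ab}$ and $Z=\widehat A-A$. We first check that $g^*$ satisfies (4.3). Put $u_a=z_ax_a$ on $P$. For $g=g^*$, the left side of (4.3) is

$$\Big|\sum_{a\in P}x_a^2z_a(Zz_P)_a-u^{\mathrm T}Zu\Big|.$$

By (7.6), the first term is at most $\sqrt2\lambda\ell\sum_a\nu_ax_a^2$ in absolute value. Also $\|u\|_V^2\le\sum_ax_a^2z_a(Vz)_a$ and $\|u\|_1^2\le\ell\sum_ax_a^2z_a$. So by (7.7), the second term is at most $\lambda\ell\sum_a\nu_ax_a^2$ in absolute value. Thus (4.3) is feasible.

Now take $x=\mathbf 1_S$ and $x=\mathbf 1_{P\setminus S}$ in (4.3). Any solution $g$ satisfies, for all $S\subset P$,

$$|g(S,P\setminus S)-g^*(S,P\setminus S)|\le6\lambda\ell\min\{\nu(S),\nu(P\setminus S)\}.\tag{7.9}$$

*The pieces lie within blocks.* Let $B$ be the set of clusters of one block, and put $\iota(P)=\min\{\nu(P\cap B),\nu(P\setminus B)\}$. Suppose that a pass divides $P$ into pieces $P'$. Every split of such a $P'$ has ratio greater than $12\lambda\ell$. Since $g\ge0$ and $g^*$ vanishes between blocks, (7.9) gives

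$$12\lambda\ell\sum_{P'}\iota(P')\le\sum_{P'}g(P'\cap B,P'\setminus B)\le g(P\cap B,P\setminus B)\le6\lambda\ell\,\iota(P).$$

So each pass at least halves the sum of $\iota$ over the pieces. By (7.8), after $L$ passes this sum is less than every $\nu_a$, and hence is zero.

*Few clusters are left alone.* By (7.8), over all passes a cluster is on the lighter side of a split at most $L$ times. The splits therefore remove a total $g$-weight of at most $12\alpha\lambda\ell\cdot5L$. In any one pass, apply (7.9) to each new piece, sum, and divide by 2. This shows that the $g^*$-weight removed exceeds the $g$-weight removed by at most $15\lambda\ell$. The total $g^*$-weight removed is thus at most $75\alpha L\lambda\ell$.

Let $J$ be the set of clusters that end as pieces by themselves. All their edges are removed, so

$$\sum_{a\in J}z_a(Az)_a\le150\alpha L\lambda\ell.\tag{7.10}$$

On the other hand,

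$$2z_J^{\mathrm T}Zz=z^{\mathrm T}Zz+z_J^{\mathrm T}Zz_J-z_{R\setminus J}^{\mathrm T}Zz_{R\setminus J}.$$

For the batch of step 2, (7.7) therefore gives $|z_J^{\mathrm T}Zz|\le5\lambda\ell$. If $|J|\ge3r/4$, then $\sum_Jt_a\ge r/4$, and so $\sum_Jt_a^2\ge r/16$. Summing (4.2) over $J$ then bounds the left side of (7.10) from below by $(\kappa/16-6)\lambda\ell$. This exceeds $150\alpha L\lambda\ell$, a contradiction. Hence $|J|<3r/4$, and there are at most $|J|+(r-|J|)/2\le7r/8$ pieces. □

**Lemma 8.** *Let a set $R$ of $r$ clusters and a vector $p\ge0$ supported on $R$ be determined before step 2. Suppose that $\|p\|_V\le1$, $\|p\|_1\le1/\mu$, and $(Ap)_a\ge\mu$ for at least $3r/4$ clusters $a\in R$. Then $R$ is a candidate.*

*Proof.* Since $V_{aa}\ge1/2$, we have $\|p\|_1\le\sqrt{2r}$, and so $\|p\|_1\le\sqrt2\ell$. Let $x$ minimize

$$\tfrac12x^{\mathrm T}Vx+\|x\|_1/\ell-r^{-1}\sum_{a\in R}\log x_a$$

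over vectors that are positive on $R$ and zero elsewhere. The minimum is attained, and the first order conditions are $x_a\{(Vx)_a+1/\ell\}=1/r$.

Summing these conditions gives $\|x\|_V\le1$ and $\|x\|_1\le\ell$. They also give $x_a\le\ell/r\le1/\ell$. As $V_{aa}\le2$, it follows that $x_a\{(Ax)_a+3/\ell\}\ge1/r$. Since $\mu\ell\le1$,

$$x_a\{(Ax)_a+\mu\}\ge\frac{\mu\ell}{3r}.$$

Put $z=(p+x)/6+N^{-3}\mathbf 1_R$. Then $\|z\|_V\le1/2$ and $\|z\|_1\le2\ell/3$. Wherever $(Ap)_a\ge\mu$, we have

$$z_a(Az)_a\ge\frac{\mu\ell}{108r}>\frac{\kappa\lambda\ell}{r}.$$

By (7.6), $(\widehat Az)_a+\lambda\ge(Az)_a+\lambda/2$ for all $a$, and $z^{\mathrm T}\widehat Vz\le1/4+\lambda\ell<1$. So (4.2) holds with $t_a=1$ where $(Ap)_a\ge\mu$, and $t_a=0$ elsewhere. □

**Proof of Theorem 4.** Suppose that every cluster lies within a block. For clusters in different blocks, $A_{ab}=0$, so $\widehat A_{ab}\le\sqrt2\lambda$ by (7.6) and they are not linked. Together with Lemma 7, this proves (a) by induction on the rounds.

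Let $h=1$ in case (b), and $h=\min(G,n)$ in case (c). For large $C$, the condition on $T$ gives $\delta\ge3\mu\sqrt h$, and in particular $\mu\le1$.

By (7.6), step 2 links every pair with $A_{ab}>4\lambda$. The first round therefore merges all pairs of units with correlation above $8\lambda$. Since $\delta>8\lambda$, in every later round the maximum in (4.1) is attained by the totals whenever $S$ is a cluster. That is, each cluster $C_a$ that is a proper subset of its block $B$ satisfies

$$\operatorname{corr}(Y_{C_a},Y_{B\setminus C_a})\ge\delta.$$

Call a block *unfinished* if it has at least two clusters. For a union $S$ of clusters, let $u^S\ge0$ be the vector of coefficients that expresses $Y_S/\operatorname{sd}(Y_S)$ in terms of the $X_a$ in $S$. Then $\|u^S\|_V=1$. In an unfinished block $B$, choose a cluster $C_*$ that minimizes $\operatorname{sd}(Y_{B\setminus C_*})$, and put

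$$p^B=\tfrac12\big(u^{C_*}+u^{B\setminus C_*}\big).$$

For any other cluster $C_a$ of $B$, $\operatorname{sd}(Y_{B\setminus C_a})$ is at least $\operatorname{sd}(Y_{B\setminus C_*})$ by this choice. It is also at least $\operatorname{sd}(Y_{C_*})$, because covariances are non-negative. Hence $p^B\ge u^{B\setminus C_a}/2$ entrywise for every cluster of $B$, including $C_*$. It follows that $(Ap^B)_a\ge\delta\sqrt{V_{aa}}/2\ge\delta/3$. Since $(p^B)^{\mathrm T}Ap^B\le\|p^B\|_V^2\le1$, we obtain

$$\|p^B\|_V\le1,\qquad\|p^B\|_1\le\frac1{\mu\sqrt h},\qquad(Ap^B)_a\ge\mu\sqrt h\ \text{ for all clusters }a\text{ of }B.\tag{7.11}$$

Let $\Phi$ be the number of clusters minus $G$. At least $\Phi$ clusters lie in unfinished blocks. We show that each round after the first reduces $\Phi$ by at least $\Phi/8$.

In case (b), (7.11) and Lemma 8 make every unfinished block a candidate. The selected candidates thus have total size at least $\Phi$, and Lemma 7 gives the reduction.

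In case (c), suppose first that every block has at most $4h$ clusters. Then $\|p^B\|_1\le\sqrt{8h}$. By (7.11), each cluster $a$ of an unfinished block has $\max_bA_{ab}\ge\mu/\sqrt8>4\lambda$, and so is linked to another cluster. This reduces $\Phi$ by at least half.

Otherwise some block has more than $4h$ clusters. This forces $h=G$, so there are more than $4G$ clusters, and more than three quarters of them lie in unfinished blocks. Let $p=G^{-1/2}\sum_Bp^B$, the sum being over unfinished blocks. Since $V$ is block diagonal, (7.11) shows that $p$ satisfies the conditions of Lemma 8, with $R$ the set of all clusters. Lemma 7 again gives the reduction.

Initially $\Phi<N$, and $N(7/8)^{2L}<1$. So $\Phi=0$ after the last round, and by (a) the clusters are exactly the blocks. □

**Proof of Theorem 5.** In the first model, let each block be a directed cycle with weights $1/2$. Neighbours on a cycle have equal variances and correlation at least $1/2$. Also $\operatorname{var}(Y_{B_1})=4|B_1|$.

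In the second model, add $\theta Y_{B_2}$ to the equation of every unit in $B_1$, where $\theta>0$ is given by

$$\theta^2|B_1|\operatorname{var}(Y_{B_2})=\frac{\delta_0^2}{1-\delta_0^2}.$$

The weight matrix is block triangular, so its spectral radius remains $1/2$. Each outcome in $B_1$ gains the same independent term $2\theta Y_{B_2}$. This does not lower the correlations within $B_1$, and it makes $\operatorname{corr}(Y_{B_1},Y_{B_2})=\delta_0$. Every other split of $B_1\cup B_2$ separates two neighbours. Hence $\delta\ge\delta_0$ in both models.

The Kullback–Leibler divergence between the laws of the two samples is $T\delta_0^2/\{2(1-\delta_0^2)\}\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two error probabilities of any estimator therefore sum to at least $1/2$. □
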